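# Parameterized $k$-Clustering on the lattice: How much does the distance matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ vectors from $\mathbb Z^d$ under the cost $\sum\|x-c\|_p^p$ when the centroids must be integer vectors too. For $p\in(0,1]$ this requirement changes nothing, and Fomin, Golovach and Simonov proved that the problem is fixed-parameter tractable in the cost $D$. We determine how fast the complexity grows past $p=1$. For $1<p<\infty$ the problem is solvable in time $f(D)(nd)^{O(D^\gamma)}$ with
$$\gamma=\min\Big\{\frac{p-1}{2p-1},\ \frac13\Big\},$$
and under the Exponential Time Hypothesis no smaller $\gamma$ is possible. For the companion problem Cluster Selection the optimal value is $\frac{p-1}{2p-1}$, so the two problems separate exactly when $p>2$. For the Hamming distance both values are $1/2$. The main lower bound rests on an almost tight bound for Minimum $k$-Union, parameterized by the number of chosen sets plus the size of their union.

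## 1 Introduction

For $x,y\in\mathbb R^d$ and $0<p<\infty$, let
$$\operatorname{dist}_p(x,y)=\sum_{j=1}^d|x[j]-y[j]|^p .$$
Let $\operatorname{dist}_0$ be the Hamming distance, and let $\operatorname{dist}_\infty(x,y)=\max_j|x[j]-y[j]|$. The $k$-Clustering problem asks to split a multiset of integer vectors into $k$ clusters and to give each a centroid in $\mathbb R^d$, so that the distances from the vectors to their centroids sum to at most $D$.

Fomin, Golovach and Simonov [1] proved that, with parameter $D$, this problem is FPT for $p\in(0,1]$ and W[1]-hard for $p\in\{0,\infty\}$. Their algorithm goes through a one-cluster problem called Cluster Selection, which they showed to be W[1]-hard for every $p>1$.

Two things change as $p$ passes $1$. The distance becomes strictly convex, and optimal centroids, which can be taken integral for $p\le1$, leave the lattice. The hardness proof in [1] for $1<p<\infty$ depends on the second change. It uses binary vectors, and on binary vectors with integer centroids all finite $p$ give the same tractable problem. This suggests a question. *If centroids are kept on the lattice, does tractability survive past $p=1$, and if not, how quickly is it lost?* Integer centroids are also what one needs when representatives must be stored in the format of the data.

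Discrete centroids were considered for binary data by Fomin, Golovach and Panolan [2]. Chen, Hermelin and Sorge [3] obtained a tight running time depending on $p$ for a different objective, the $p$-norm of the Hamming distances to one binary centroid. There $p$ governs the parameter dependence of an FPT algorithm, whereas here it governs the exponent of the input size. Recent lower bounds for $k$-Means [4, 5] concern the parameters $k$ and $d$ and the approximation error. We know of no earlier bounds in terms of $D$ for lattice centroids with $1<p<\infty$ and general integer data.

**Our results and approaches.** We consider the lattice versions of the two problems from [1].

> **Lattice $k$-Clustering**
> *Input:* A multiset $X$ of $n$ vectors in $\mathbb Z^d$, and positive integers $k$ and $D$.
> *Task:* Decide whether $X$ can be split into clusters $C_1,\dots,C_k$ with centroids $c_1,\dots,c_k\in\mathbb Z^d$ so that $\sum_i\sum_{x\in C_i}\operatorname{dist}_p(x,c_i)\le D$.

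> **Lattice Cluster Selection**
> *Input:* Disjoint sets $X_1,\dots,X_t\subset\mathbb Z^d$ with $n$ vectors in total, positive integer weights $w(x)$, and a positive integer $D$.
> *Task:* Decide whether there are $x_i\in X_i$ and $c\in\mathbb Z^d$ with $\sum_iw(x_i)\operatorname{dist}_p(x_i,c)\le D$.

The *degree* of a problem is the infimum of all $\gamma\ge0$ for which it can be solved in time $f(D)(nd)^{O(D^\gamma)}$ with $f$ computable. An FPT problem has degree $0$, and brute force gives degree at most $1$. In Theorems 1–4, $p>1$ is a fixed rational number, and
$$q=\frac p{p-1},\qquad \theta=\frac1{q+1}=\frac{p-1}{2p-1}.$$

**Theorem 1.** *Assuming the Exponential Time Hypothesis (ETH), Lattice Cluster Selection has degree $\theta$, and Lattice $k$-Clustering has degree $\min\{\theta,1/3\}$.*

Thus fixed-parameter tractability ends at $p=1$, but the degree rises from $0$ continuously. Theorem 1 is the combination of the next three theorems.

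**Theorem 2.** *Both problems are solvable in time $2^{O(D)}n^{O(D^\theta)}d^{O(1)}$.*

The value $\theta$ has a one-dimensional explanation. An outlier can move an integer centroid away from $t$ equal values only from a distance of order $t^{1/(p-1)}$, which costs about $t^q$. A budget of $t^{q+1}$ pays for $t$ such outliers. The proof locates the centroid from the coordinates where a few vectors of the cluster disagree. This idea comes from the work of Li, Ma and Wang [6] and of Marx [7] on strings.

In $k$-Clustering one may also dissolve part of a cluster and form a cheaper cluster elsewhere. Combined with the sunflower lemma [8], this gives a better exponent for $p>2$.

**Theorem 3.** *Lattice $k$-Clustering is solvable in time $2^{O(D^2\log D)}n^{O(D^{1/3})}d^{O(1)}$.*

**Theorem 4.** *Assume ETH, and let $f$ be computable.*

*(a) Lattice Cluster Selection cannot be solved in time $f(D)(nd)^{o(D^\theta/\log D)}$.*

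*(b) Lattice $k$-Clustering cannot be solved in time $f(D)(nd)^{O(D^\gamma)}$ for any $\gamma<\min\{\theta,1/3\}$.*

The difficulty in (b) is that $k$-Clustering has no groups. Nothing forces a solution to take one vector per gadget, and taking many similar vectors tends to be cheaper. We therefore need a source problem that has no colors and is still almost as hard as brute force. We use the decision version of Minimum $k$-Union (see [9]).

> **Small Union**
> *Input:* Positive integers $K$ and $U$, and a family $\mathcal F$ of distinct sets of a common size $Q\le U$.
> *Task:* Decide whether some $K$ sets of $\mathcal F$ have a union of size at most $U$.

The usual reduction from Clique excludes only the exponent $o(\sqrt{K+U})$.

**Theorem 5.** *Assuming ETH, Small Union cannot be solved in time $f(K+U)\,|\mathcal F|^{O((K+U)^{1-\varepsilon})}$ for any $\varepsilon>0$ and computable $f$.*

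The proof encodes an assignment by its low-degree extension, as in probabilistically checkable proofs [10]. It uses an entropy inequality for folded Reed–Solomon codes due to Brakensiek, Chen, Dhar and Zhang [11], which builds on Guruswami and Kopparty [12]. Related list-recovery properties were used for parameterized Set Cover by Lin and Zheng [13].

For $p=0$ the lattice and real problems coincide. The reduction in [1] shows that their degree is at least $1/3$. We find its value.

**Theorem 6.** *With $\operatorname{dist}_0$, both problems are solvable in time $2^{O(D)}(nd)^{O(\sqrt D)}$. Assuming ETH, neither is solvable in time $f(D)(nd)^{o(\sqrt D/\log D)}$ for a computable $f$.*

| Distance | Lattice $k$-Clustering | Lattice Cluster Selection | Source |
|---|---|---|---|
| $p=0$ | $1/2$ | $1/2$ | Theorem 6 |
| $0<p\le1$ | $0$ | $0$ | [1] |
| $1<p\le2$ | $\frac{p-1}{2p-1}$ | $\frac{p-1}{2p-1}$ | Theorem 1 |
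| $2<p<\infty$ | $1/3$ | $\frac{p-1}{2p-1}$ | Theorem 1 |
| $p=\infty$ | $1$ | $1$ | [1], see Section 6 |

*Table 1: The degrees of the two problems under ETH.*

Section 2 fixes notation, and Section 3 reduces both problems to listing centroids. For $1<p<\infty$, the algorithms are in Section 4 and the lower bounds in Section 5. Section 6 treats $p=0$ and $p=\infty$, and Section 7 lists open problems.

## 2 Preliminaries and notation

**Cluster notation.** Let $Y$ be the set of distinct input vectors, and let $N=|Y|$. In $k$-Clustering, the weight $w(x)$ is the multiplicity of $x$. A *cluster* is a nonempty set $C\subseteq Y$. It is *simple* if $|C|=1$ and *composite* otherwise. Its cost is $\min_{c\in\mathbb Z^d}\sum_{x\in C}w(x)\operatorname{dist}_p(x,c)$, and a minimizer is an *optimal centroid*. The cost is at least $|C|-1$.

If $k\ge N$, the answer is yes. Otherwise it suffices to consider partitions of $Y$ into exactly $k$ clusters. Indeed, equal vectors can be sent to the same nearest centroid, and splitting a cluster never raises the cost. Such a partition has $\sum_C(|C|-1)=N-k$. So if its cost is at most $D$, then $N-k\le D$, and its composite clusters contain at most $2D$ vectors of $Y$ in total.

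We write $[d]=\{1,\dots,d\}$ and $\operatorname{supp}x=\{j:x[j]\ne0\}$. A coordinate is *private* to a vector of weight one if that vector has $1$ there and all others have $0$. For finite $p$, it contributes exactly $1$ to the cost of any composite cluster containing the vector.

**Complexity.** We follow the terminology of [14]. ETH [15] states that for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. Hidden constants may depend on $p$. An arithmetic operation or comparison counts as one step. For non-integer $p$, the relevant costs are algebraic numbers from a finite set determined by $D$, so exact comparison would affect only the factor $f(D)$. Logarithms are binary, and $\mathrm H$ denotes entropy.

**Constraint satisfaction.** A 2-CSP instance consists of a graph, an alphabet $\Sigma$, and a nonempty set of allowed pairs for each edge. It is satisfiable if the vertices can be given symbols so that every edge receives an allowed pair.

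**Proposition 1.** *Assume ETH, and let $f$ be computable.*

*(a) [16, 17] 2-CSP on simple 3-regular graphs with $h$ vertices cannot be solved in time $f(h)|\Sigma|^{o(h/\log h)}$.*

*(b) [18] For fixed $m\ge2$, 2-CSP on the grid graph $[h]^m$ cannot be solved in time $f(h)|\Sigma|^{o(h^{m-1})}$.*

## 3 From $k$-Clustering to lists of centroids

Once the centroid is known, Cluster Selection is solved by taking the cheapest vector of each group. The corresponding statement for $k$-Clustering follows from the color coding argument of [1], with dynamic programming in place of the enumeration of partitions.

**Lemma 7.** *Let $\mathcal L\subset\mathbb Z^d$ be a given list. Suppose that, if the optimum is at most $D$, then $\mathcal L$ contains an optimal centroid of every composite cluster of some optimal clustering. Then Lattice $k$-Clustering can be solved in time $2^{O(D)}|\mathcal L|(nd)^{O(1)}$.*

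*Proof.* Construct $2^{O(D)}\log n$ colorings $Y\to[2D]$ such that every set of at most $2D$ vectors is colored injectively by one of them [19, 20]. For each coloring and each set $I$ of at least two colors, compute
$$\operatorname{val}(I)=\min_{c\in\mathcal L}\ \sum_{i\in I}\ \min_{x\text{ of color }i}w(x)\operatorname{dist}_p(x,c).$$
By dynamic programming over sets of colors, minimize $\sum\operatorname{val}(I)$ over families of disjoint sets with $\sum(|I|-1)=N-k$. Each family gives a $k$-clustering whose cost is at most this sum. If the optimum is at most $D$, it is attained for a coloring that is injective on the union of the composite clusters. ∎

## 4 Algorithms for distances with $p\in(1,\infty)$

For $B\subseteq Y$, let $V(B)$ be the set of coordinates in which the vectors of $B$ are not all equal. If $B$ lies in a cluster of cost at most $D$, then $|V(B)|\le D$, because each such coordinate costs at least $1$.

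**Definition 8 (Anchor).** Let $c$ be an optimal centroid of $C$. A nonempty set $B\subseteq C$ is an *anchor* of $c$ if $c$ agrees with the vectors of $B$ outside $V(B)$.

By optimality, $C$ itself is an anchor.

**Claim 4.1.** *In time $2^{O(D)}n^{r}(nd)^{O(1)}$ one can compute a list containing every optimal centroid that belongs to a cluster of cost at most $D$ and has an anchor of size at most $r$.*

*Proof.* Try all $B$ with $|B|\le r$ and $|V(B)|\le D$, and take $x_0\in B$. The integer vector $c-x_0$ is supported on $V(B)$ and satisfies $\|c-x_0\|_1\le\operatorname{dist}_p(x_0,c)\le D$. There are at most $2^D\binom{2D}D\le8^D$ such vectors. ∎

### 4.1 Exponent $D^\theta$ for both problems

**Lemma 9.** *Every optimal centroid $c$ of a cluster $C$ of cost at most $D$ has an anchor of size $O(D^\theta)$.*

*Proof.* Fix $x_0\in C$, and let $M=\{j:c[j]\ne x_0[j]\}$. It suffices to find a small $B\ni x_0$ with $M\subseteq V(B)$.

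For $j\in M$, let $\varphi_j$ be the fraction of the weight of $C$ carried by vectors with $x[j]\neq x_0[j]$. Let $a_j=\max_{x\in C}|x[j]-c[j]|\ge1$. Then $\sum_ja_j^p\le D$.

Move $c[j]$ one step towards $x_0[j]$. Each vector with $x[j]=x_0[j]$ gains at least $1$ per unit of weight. Every other vector loses at most $(a_j+1)^p-a_j^p\le p(2a_j)^{p-1}$. Since $c$ is optimal, $1-\varphi_j\le\varphi_j\,p(2a_j)^{p-1}$. Hence $\varphi_j>0$ and $1/\varphi_j\le p2^pa_j^{p-1}$, which gives
$$\sum_{j\in M}\varphi_j^{-q}\le(p2^p)^qD.$$

Sample $r=\lceil D^\theta\rceil$ vectors of $C$ independently, with probabilities proportional to their weights. Call $j\in M$ *missed* if all samples agree with $x_0$ at $j$. This has probability at most $e^{-r\varphi_j}\le(q/(r\varphi_j))^q$. The expected number of missed coordinates is therefore $O(D/r^q)=O(r)$.

Fix a sample that misses $O(r)$ coordinates. Let $B$ consist of $x_0$, the sample, and, for each missed $j$, one vector of $C$ that differs from $x_0$ at $j$. ∎

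*Proof of Theorem 2.* By Lemma 9, the list of Claim 4.1 with $r=O(D^\theta)$ contains all optimal centroids of all clusters of cost at most $D$. For Cluster Selection, try each of them. For $k$-Clustering, apply Lemma 7. ∎

### 4.2 Exponent $D^{1/3}$ for $k$-Clustering

Let $s=\lceil D^{1/3}\rceil\le D$. Whenever a pair $(B,x_0)$ with $x_0\in B\subseteq Y$ is considered, we translate the input so that $x_0=0$. Then $V(B)$ is the union of the supports of the vectors in $B$.

**Definition 10 (Sunflower).** A *sunflower for $(B,x_0)$* is a set of $3D+1$ vectors $z+u_1,\dots,z+u_{3D+1}$ of $Y$, all of equal weight, such that:

- the supports of $z,u_1,\dots,u_{3D+1}$ are pairwise disjoint;
- the support of each $u_i$ avoids $V(B)$;
- the $u_i$ are equal up to permutations of the coordinates.

**Lemma 11.** *Let $C$ be a cluster of an optimal clustering of cost at most $D$, and let $c$ be an optimal centroid of $C$. At least one of the following holds.*

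*(i) The centroid $c$ has an anchor of size at most $5s+2$.*

*(ii) There are $x_0\in B\subseteq C$ with $|B|\le3s+2$ such that every $y\in C\setminus B$ has weight at most $D$ and lies in no sunflower for $(B,x_0)$.*

*Proof.* If $|C|\le s$, then (i) holds. Otherwise let $\kappa(x)=w(x)\operatorname{dist}_p(x,c)$, and let $T$ consist of the $s$ vectors of $C$ with the largest $\kappa$. Fix $x_0\in C$ and translate it to $0$. For $J\subseteq[d]$ put $\mu(J)=\sum_{j\in J}|c[j]|^p$, and let
$$P=\min_{x\in C}\mu([d]\setminus\operatorname{supp}x).$$
Let $x_1$ attain this minimum.

Start with $B=T\cup\{x_0,x_1\}$. While some $y\in C$ has $\mu(\operatorname{supp}y\setminus V(B))>P/(2s)$, add $y$ to $B$. Initially $\mu([d]\setminus V(B))\le P$, so there are at most $2s$ steps, and $|B|\le3s+2$.

Suppose that $P\le2s$. As $c$ is integral, it has at most $2s$ nonzero coordinates outside $V(B)$. In each of them some vector of $C$ is nonzero. Adding these vectors to $B$ gives (i).

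Now let $P>2s$, and let $y\in C\setminus B$. Since $\operatorname{dist}_p(y,c)\ge P\ge1$, we have $w(y)\le D$. Since $y\notin T$, we have $\kappa(y)\le D/s\le s^2$. Assume for contradiction that $y=z+u$ is a member of a sunflower. Then $\mu(\operatorname{supp}u)\le P/(2s)$.

At most $2D$ members of the sunflower lie in composite clusters. So $s+1$ members, say $z+u_1,\dots,z+u_{s+1}$, form simple clusters. Merge them into one cluster, and turn the $s$ vectors of $T$ into simple clusters. The number of clusters is unchanged, and removing $T$ from $C$ saves at least $s\kappa(y)$.

To bound the cost of the new cluster, take for each $i$ a bijection $\operatorname{supp}u\to\operatorname{supp}u_i$ that carries $u$ to $u_i$. Let $c_i$ be the image of $c|_{\operatorname{supp}u}$ under this bijection, extended by zeros, and put $c'=z+\sum_{i=1}^{s+1}c_i$. Then
$$\operatorname{dist}_p(z+u_i,c')=\sum_{j\in\operatorname{supp}u}|y[j]-c[j]|^p+s\,\mu(\operatorname{supp}u)\le\big(\operatorname{dist}_p(y,c)-P\big)+\frac P2 .$$
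Here we used that the coordinates outside $\operatorname{supp}y$ contribute at least $P$ to $\operatorname{dist}_p(y,c)$. Each member of the new cluster thus pays at most $\kappa(y)-P/2<\kappa(y)-s$. The total is less than $(s+1)(\kappa(y)-s)$, which is less than $s\kappa(y)$ because $\kappa(y)\le s^2$. This contradicts optimality. ∎

*Proof of Theorem 3.* Claim 4.1 with $r=5s+2$ lists the centroids of case (i). For case (ii), try all pairs $(B,x_0)$ with $|B|\le3s+2$ and $|V(B)|\le D$. Let $Z$ be the set of $y\in Y$ with $w(y)\le D$ and $\|y\|_1\le D$. For the pair given by (ii), $Z$ contains $C\setminus B$, because $\|y\|_1\le\operatorname{dist}_p(y,c)+\operatorname{dist}_p(x_0,c)\le D$.

The *type* of $y\in Z$ consists of its weight, its restriction to $V(B)$, and the multiset of its nonzero entries. There are $2^{O(D)}$ types. Represent $y$ by the set
$$\operatorname{supp}y\ \cup\ \{(j,y[j]):j\in\operatorname{supp}y\},$$
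which has at most $2D$ elements. Suppose that some type has more than $(2D)!\,(3D)^{2D}$ vectors. The Erdős–Rado lemma [8] (see [14, Section 2.6]) then finds, in polynomial time, $3D+1$ of them whose sets all have the same pairwise intersection.

These vectors form a sunflower. A coordinate that lies in two of the supports lies in all of them. It has only $2D$ possible nonzero values, so two of the vectors agree there, and hence all do. Let $z$ be this common part. The remaining conditions hold because the vectors have the same type.

Delete the sunflower from $Z$, and repeat while possible. In the end $|Z|=2^{O(D\log D)}$, and for the pair given by (ii) we still have $C\subseteq B\cup Z$. Recall that $|C|\le D+1$. For every nonempty subset of $B\cup Z$ of size at most $D+1$, compute an optimal centroid coordinate by coordinate and add it to the list. The list has size $2^{O(D^2\log D)}n^{O(s)}$, and Lemma 7 applies. ∎

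## 5 Lower bounds for distances with $p\in(1,\infty)$

Both clustering reductions use an outlier that is just far enough to move the centroid by one. Given an integer $W\ge3$, let $a$ be the least positive integer with $a^p-(a-1)^p\ge W-1$, and put $A=(a-1)^p$. Then $a\ge2$ and $(a-1)^{p-1}\le(a-1)^p-(a-2)^p<W-1$. In particular, $A<W^q$.

**Claim 5.1.** *Consider a coordinate of a cluster of total weight $\omega$, where $2\le\omega\le W$. Suppose that one vector of weight one has value $a$, vectors of total weight $b$ have value $1$, and the rest have value $0$. The cost of this coordinate is*

*(i) exactly $A+W-1-b$ if $\omega=W$;*

*(ii) always at least $A-(p-1)W^q/(\omega-1)^{q-1}$.*

*Proof.* The cost at $c$ is the convex function $F(c)=|a-c|^p+b|c-1|^p+(\omega-1-b)|c|^p$. If $\omega=W$, then
$$F(0)-F(1)\ge a^p-(a-1)^p-(W-1)\ge0,\qquad F(2)-F(1)\ge(a-2)^p-(a-1)^p+W-1>0 .$$
So $c=1$ is an optimal integer, which gives (i).

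For $c\le1$ we have $F(c)\ge A$. For $c=1+\xi$ with $\xi>0$, convexity gives $|a-c|^p\ge A-p(a-1)^{p-1}\xi$. Thus $F(c)\ge A-pW\xi+(\omega-1)\xi^p$. The right-hand side is smallest at $\xi=(W/(\omega-1))^{q-1}$, where it equals the bound in (ii). ∎

### 5.1 Cluster Selection

*Proof of Theorem 4(a).* Take a 2-CSP instance on a 3-regular graph with $h$ vertices, and set $t=W=5h/2$. The coordinates are the pairs $(v,\sigma)$ of a vertex and a symbol, with unit vectors $e_{v,\sigma}$. A vertex $v$ gives the group $\{a\,e_{v,\sigma}:\sigma\in\Sigma\}$. An edge $uv$ gives the group of all $e_{u,\sigma}+e_{v,\tau}$ with $(\sigma,\tau)$ allowed. All weights are one.

In any selection, the vertex vectors define an assignment, and the edge vectors contain $3h$ ones. Let $I$ count those ones that lie in coordinates used by the selected vertex vectors. By Claim 5.1(i), these coordinates cost $h(A+t-1)-I$ together. Any other coordinate has $b\le3\le t/2$ ones and costs $b$. The total cost is
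$$h(A+t-1)+3h-2I .$$
We always have $I\le3h$, and equality is achievable exactly when the instance is satisfiable. So the reduction is correct with $D=\lceil h(A+t-4)\rceil$. As $h\le D=O(h^{q+1})$, we have $D^\theta/\log D=O(h/\log h)$, and Proposition 1(a) applies. ∎

### 5.2 Small Union

We use the following result. It is [11, Proposition 2.9], applied to the subspace design of [12].

**Proposition 2.** *Let $h<Q$ and $s$ be positive integers, let $\mathbb F$ be a finite field with $|\mathbb F|>sQ$, and let $\zeta$ generate $\mathbb F^*$. For $i\in[Q]$ put $E_i=\{\zeta^{s(i-1)},\dots,\zeta^{si-1}\}$. Let $g$ be a random univariate polynomial of degree less than $hs$, with an arbitrary distribution on a linear space of dimension $r\le s$. Then*
$$\sum_{i=1}^Q\mathrm H(g|_{E_i})\ge\Big(Q-\frac{hs-1}{s-r+1}\Big)\mathrm H(g).$$

*Proof of Theorem 5.* We may assume $\varepsilon\le1$. Fix $m=\lceil3/\varepsilon\rceil$ and take a 2-CSP instance on the grid $[h]^m$. Bounded $h$ can be handled by brute force, so let $h$ be large. Set
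$$Q=h\lceil\log h\rceil^3,\qquad K=mQ^{m-1},\qquad U=Q^m,\qquad s=2K .$$
A *line* is an axis-parallel line of $[Q]^m$. There are exactly $K$ lines.

Let $\mathbb F$ be the smallest prime field with $|\mathbb F|>\max\{K^2,sQ\}$ and $|\mathbb F|^{s^m}\ge|\Sigma|$. By Bertrand's postulate, $|\mathbb F|^{s^m}\le f_0(h)|\Sigma|$ for a computable $f_0$. For $x\in[Q]^m$ let $E_x=E_{x_1}\times\dots\times E_{x_m}$. A *label* of $x$ is a function $E_x\to\mathbb F$. For each $x\in[h]^m$, identify $\Sigma$ with a subset of the labels of $x$.

For a line $L$ and an $m$-variate polynomial $G$ of degree less than $hs$ in each variable, let
$$S(L,G)=\{(x,G|_{E_x}):x\in L\}.$$
Put this set into $\mathcal F$ if its labels on $L\cap[h]^m$ belong to $\Sigma$ and satisfy all constraints between these points. By interpolation, the labels of the first $h$ points of $L$ can be prescribed freely, and they determine $S(L,G)$. Hence $|\mathcal F|\le K(f_0(h)|\Sigma|)^h$, and $\mathcal F$ can be constructed in time polynomial in this bound.

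If the instance is satisfiable, interpolate a satisfying assignment on $(E_1\cup\dots\cup E_h)^m$ by one polynomial $G$. The $K$ sets $S(L,G)$ belong to $\mathcal F$, and their union has size $U$.

For the converse, we first show that sets on a common line are almost disjoint. Let $\eta=2h\ln K/Q=O(1/\log^2h)$.

**Claim 5.2.** *Any $b$ distinct sets on the same line, where $1\le b\le K$, have a union of size at least $(1-\eta)Qb$.*

*Proof.* Let the line $L$ have direction $j$. Substitute into each defining polynomial the $s^{m-1}$ tuples of values that the other variables take along $L$. Each set becomes a tuple of univariate polynomials, and distinct sets give distinct tuples. A random linear combination of the entries fails to separate two given tuples with probability at most $1/|\mathbb F|$. As $|\mathbb F|>K^2$, some combination yields $b$ distinct polynomials.

Let $g$ be uniform among them, and let $n'_x$ be the number of distinct labels that the $b$ sets give to $x\in L$. The label at $x$ determines $g|_{E_{x_j}}$. Proposition 2 with $r\le K$ therefore gives $\sum_{x\in L}\log n'_x\ge(Q-2h)\log b$. By the AM–GM inequality, $\sum_xn'_x\ge Qb^{1-2h/Q}\ge(1-\eta)Qb$. ∎

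**Claim 5.3.** *If $K$ sets of $\mathcal F$ have a union $Z$ with $|Z|\le U$, then exactly one of them lies on each line.*

*Proof.* Let $n_x$ be the number of labels of $x$ in $Z$, and let $n_L=\sum_{x\in L}n_x$. With the convention that terms with $n_x=0$ vanish, define
$$\Psi(L)=\sum_{x\in L}n_x\log\frac{n_L}{n_x}+\frac1m\sum_{x\in L}n_x\log n_x\ \ge0 .$$

Let $\xi$ be a random point with $\Pr[\xi=x]=n_x/|Z|$. Summed over the lines of direction $j$, the first term equals $|Z|\,\mathrm H(\xi_j\mid(\xi_i)_{i\ne j})$. By the chain rule, and since conditioning does not increase entropy, its sum over all lines is at most
$$|Z|\,\mathrm H(\xi)=|Z|\log|Z|-\sum_xn_x\log n_x .$$
Every point lies on $m$ lines, so
$$\sum_L\Psi(L)\le|Z|\log|Z|\le KQ\log Q.\tag{1}$$

Now suppose that $b\ge1$ of the chosen sets lie on $L$. Let them give $n'_x$ labels to $x\in L$, so that $1\le n'_x\le\min\{b,n_x\}$, and let $n'=\sum_xn'_x$. The expression
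$$\Psi(L)=n_L\log n_L-\Big(1-\frac1m\Big)\sum_{x\in L}n_x\log n_x$$
has a positive partial derivative in each $n_x\ge1$. Hence $\Psi(L)\ge n'\big(\log n'-(1-\frac1m)\log b\big)$.

For $b=1$ this bound is $Q\log Q$. For $b\ge2$, Claim 5.2 gives
$$\Psi(L)\ge(1-\eta)Qb\Big(\log Q+\log(1-\eta)+\frac1m\Big)>bQ\log Q .$$
The last inequality holds for large $h$ because $\eta\log Q\to0$. The values of $b$ sum to $K$ over all lines, so a line with $b\ge2$ would contradict (1). As there are $K$ lines, each has $b=1$. ∎

By Claim 5.3, every point has a label in $Z$. Since $|Z|\le Q^m$, it has exactly one. Each edge of the grid $[h]^m$ lies on a line, so these labels form a satisfying assignment.

Finally, $(K+U)^{1-\varepsilon}=O(Q^{m-3})$. An algorithm as in the theorem would solve the 2-CSP instance in time $f'(h)|\Sigma|^{O(hQ^{m-3})}$ for a computable $f'$. As $hQ^{m-3}=o(h^{m-1})$, this contradicts Proposition 1(b). ∎

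### 5.3 $k$-Clustering

*Proof of Theorem 4(b).* Take an instance of Small Union with ground set $\Omega=\bigcup\mathcal F$. We may assume $|\mathcal F|\ge K$ and $|\Omega|\ge U$, since otherwise the instance is trivial. Let $t=K+U$ and $W=2t$, and take $a$ and $A$ as above. Set
$$\Lambda=2p\max\{W^q,W^2\},\qquad R=\lceil2\Lambda\rceil+tW,\qquad\beta=R+A+W-1,$$
$$R'=\lceil\beta\rceil+Q-2,\qquad\delta=\beta+2-\lceil\beta\rceil\in(1,2].$$

There is one coordinate for each $z\in\Omega$, and all other coordinates are private. The input consists of:

- the zero vector, with multiplicity $t$;
- for each $z\in\Omega$, an *element vector* $a\,e_z$ extended by $R$ private coordinates;
- for each $S\in\mathcal F$, a *set vector* $\sum_{z\in S}e_z$ extended by $R'$ private coordinates.

Put $k=N-t$ and $D=\lceil t\beta-K\delta\rceil$. Note that $D<t\beta-(K-1)\delta\le t\beta$.

**Claim 5.4.** *A clustering of cost at most $D$ has a single composite cluster. It consists of the zero vector and $t$ other vectors.*

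*Proof.* Suppose that $g\ge1$ composite clusters avoid the zero vector. Since $\sum_C(|C|-1)=t$, the composite clusters contain $t+g$ nonzero vectors, and each of these clusters has weight $\omega\le W$.

Charge each set vector in a composite cluster for its private coordinates, which cost $R'\ge R+A$. Charge each element vector for its private coordinates and for its coordinate $z$ within its own cluster. No cost is charged twice. By Claim 5.1(ii), the charges to the element vectors of one cluster fall short of $R+A$ per vector by a total of at most
$$\omega\cdot\frac{(p-1)W^q}{(\omega-1)^{q-1}}\le2pW^q(\omega-1)^{2-q}\le\Lambda .$$
There are at most $g+1\le2g$ composite clusters. So the cost is at least
$$(t+g)(R+A)-2g\Lambda\ge t(R+A)+tW>t\beta>D .$$
Hence $g=0$, and the claim follows. ∎

Consider a cluster as in Claim 5.4, with elements $\Omega'$ and sets $\mathcal F'$, where $|\Omega'|+|\mathcal F'|=t$. Its weight is $W$. Let $b_z\le t$ be the number of sets of $\mathcal F'$ containing $z$. A coordinate $z\in\Omega'$ costs $A+W-1-b_z$ by Claim 5.1(i), and a coordinate $z\in\Omega\setminus\Omega'$ costs $b_z$. The cost of the cluster is therefore
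$$|\Omega'|\,\beta+\sum_{S\in\mathcal F'}\big(R'-|S\cap\Omega'|+|S\setminus\Omega'|\big)=|\Omega'|\,\beta+\sum_{S\in\mathcal F'}\big(\beta-\delta+2|S\setminus\Omega'|\big).$$
A set contained in $\Omega'$ contributes $\beta-\delta$, and any other set contributes at least $\beta$.

If the cost is at most $D$, then at least $K$ sets of $\mathcal F'$ are contained in $\Omega'$, and $|\Omega'|\le t-K=U$. Conversely, given $K$ sets with a union of size at most $U$, extend this union to a set $\Omega'$ of exactly $U$ elements. The resulting cluster costs $t\beta-K\delta\le D$.

We have $nd\le(t|\mathcal F|)^{O(1)}$ and $D=O(\max\{t^{q+1},t^3\})$. For $\gamma<\min\{\theta,1/3\}$ this gives $D^\gamma=O(t^{1-\varepsilon})$ with some $\varepsilon>0$, and Theorem 5 applies. ∎

Clique is the special case of Small Union with $Q=2$ and $K=\binom U2$. So the same reduction shows that Lattice $k$-Clustering is W[1]-hard with parameter $D$.

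## 6 The $L_0$ and $L_\infty$ distances

For $\operatorname{dist}_0$, an optimal centroid takes in each coordinate a value of largest total weight in the cluster.

*Proof of Theorem 6.* Let $C$ be a cluster of cost at most $D$. Either $|C|\le\sqrt D$, or some vector of $C$ differs from the centroid in fewer than $\sqrt D$ coordinates. List an optimal centroid for every cluster of the first kind. List also every vector obtained from an input vector by changing fewer than $\sqrt D$ coordinates to values that occur in those coordinates. The list has size $(nd)^{O(\sqrt D)}$, and Section 3 gives the algorithms.

For the lower bound we adapt the padding construction of [1] to a sparse instance. Take a 2-CSP instance on a 3-regular graph with $h$ vertices and $t=3h/2$ edges, where $\Sigma\subset\mathbb Z$. There is one *main* coordinate per vertex. For each edge $uv$ and each allowed pair $(\sigma,\tau)$, create a vector with $\sigma$ at $u$ and $\tau$ at $v$. Fill its other main coordinates with *fresh* values, which lie outside $\Sigma$ and are each used once. Give it $R=h+3$ private coordinates. Set $k=n-t+1$ and $D=t(R+h-2)=\Theta(h^2)$.

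A composite cluster $C$ with optimal centroid $c$ costs $|C|(R+h)-M$, where $M$ counts the main entries that agree with $c$. Each vector has at most two agreements in symbols of $\Sigma$, and each coordinate has at most one agreement in a fresh value. So $M\le2|C|+h$. A clustering with $g$ composite clusters has $t-1+g$ vectors in them, and it costs at least
$$(t-1+g)(R+h-2)-gh=D+(g-1)(h+1)-h .$$
This exceeds $D$ if $g\ge2$. A solution is therefore a single composite cluster of $t$ vectors with $M\ge2t$.

A satisfying assignment gives such a cluster. Conversely, given such a cluster, let $V'$ be the set of vertices $v$ with $c[v]\notin\Sigma$. For each edge, at most one vector has two agreements in symbols of $\Sigma$, and none does if the edge meets $V'$. At least $3|V'|/2$ edges meet $V'$, so
$$M\le t+\big(t-\tfrac32|V'|\big)+|V'| .$$
Thus $V'=\emptyset$, and every edge has a vector with two agreements. This means that $c$ is a satisfying assignment.

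For Cluster Selection, group the same vectors by edges. In both cases Proposition 1(a) gives the bound. ∎

The last row of Table 1 needs no new reduction. The reductions in [1, Theorem 3] set $D$ equal to the clique size and use integer centroids on yes-instances. They are therefore valid for the lattice problems, and under ETH they exclude the exponent $o(D)$. For the upper bound, guess the composite clusters and the integer distance from each of their at most $2D$ vectors to its centroid. A guess is checked by intersecting intervals in each coordinate.

## 7 Conclusion and open problems

With integer centroids, the degree of $k$-Clustering rises continuously from $0$ at $p=1$ to $1/3$ at $p=2$ and then stays constant for all finite $p$. The degree of Cluster Selection keeps rising towards $1/2$. So under ETH the reduction from the first problem to the second preserves the degree for $p\le2$ and overshoots it for $2<p<\infty$. Both of our algorithms for $p>1$ use integrality, and we make no claim about real centroids in that range.

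Theorem 4(b) determines the degree but leaves a factor $D^{o(1)}$ in the exponent. Can this factor be made logarithmic, as in Theorem 4(a)? It would suffice to exclude the exponent $o((K+U)/\log(K+U))$ for Small Union. We also do not know whether the factor $2^{O(D^2\log D)}$ in Theorem 3 can be replaced by $2^{O(D)}$.

## References

1. F. V. Fomin, P. A. Golovach, K. Simonov. Parameterized $k$-Clustering: The distance matters! arXiv:1902.08559. Published as *Parameterized $k$-Clustering: Tractability island*, FSTTCS 2019.
2. F. V. Fomin, P. A. Golovach, F. Panolan. Parameterized low-rank binary matrix approximation. ICALP 2018.
3. J. Chen, D. Hermelin, M. Sorge. On computing centroids according to the $p$-norms of Hamming distance vectors. arXiv:1807.06469.
4. Exact Euclidean $k$-means: Faster in the plane, hard beyond it. arXiv:2612.26377.
5. V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268.
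6. M. Li, B. Ma, L. Wang. On the closest string and substring problems. *J. ACM* 49, 2002.
7. D. Marx. Closest substring problems with small distances. *SIAM J. Comput.* 38, 2008.
8. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
9. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. SODA 2017.
10. L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.
11. J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. STOC 2026. arXiv:2510.13775.
12. V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.
13. B. Lin, X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.
14. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
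15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
16. D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
17. Karthik C. S., D. Marx, M. Pilipczuk, U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913.
18. D. Marx, A. Sidiropoulos. The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. SoCG 2014.
19. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.
20. M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
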